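# Limits of the Local Minimax Method: Continuous Peak Selections and Convergence to Non-Solutions for Semilinear PDE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existence and global convergence theory of the Li–Zhou local minimax method assumes a peak selection that is continuous on the whole unit sphere orthogonal to a base space $L$. This paper determines when there is one. We treat $-\Delta u+Vu=f(x,u)$ on a bounded domain in $\mathbb R^N$, with Dirichlet conditions for $N\ge2$ or Neumann conditions on a Lipschitz domain for $N\geq3$. The nonlinearity is $C^1$ in $u$, has subcritical power growth and satisfies a quantitative Nehari monotonicity condition. For finite-dimensional $L$, a continuous peak selection exists if and only if the quadratic part of the energy is nonpositive on $L$. Hence none exists once $L$ contains a nontrivial solution, as it does in the method after the first stage. When the quadratic part is coercive, we bound from below, independently of $L\ne\{0\}$, the distance from any peak selection with values outside $L$ to the continuous maps. The discontinuity also affects the algorithm. Consider the Dirichlet problem for $\Delta u+u^3=0$ on any bounded domain in $\mathbb R^2$ or $\mathbb R^3$, with $L$ spanned by a ground state. From an open set of initial directions, the algorithm with an ascending inner search and Armijo steps under a sufficiently small bound converges to a function that is not a solution.

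**Keywords.** Local minimax method, Peak selection, Generalized Nehari manifold, Semilinear PDE

**AMS(MOS) subject classifications.** 58E05, 35J20, 35J61, 65J15

**Abbreviated title.** Limits of the Local Minimax Method

## 1 Introduction

An unstable critical point of a functional $J$ on a Hilbert space $H$ can be computed by descent once its unstable directions have been removed by maximization. Nehari [10] did this in theory along rays. Choi-McKenna [2] and Ding-Costa-Chen [3] gave algorithms for one and two unstable directions.

The local minimax method of Li-Zhou [6] allows any number of them. One takes a base space $L$ spanned by the solutions already found. For each $v$ in the unit sphere $S_{L^\perp}$ of $L^\perp$ one picks a local maximum point $p(v)$ of $J$ on
$$[L,v]=\{tv+\xi:\ t\ge0,\ \xi\in L\},$$
and one then decreases $J(p(v))$. The map $p$ is called a *peak selection*.

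The existence theorem [6, Theorem 2.2] assumes that $p$ is continuous on all of $S_{L^\perp}$. So do the convergence theorems of [7], restated in [5, Proposition 2.2]. The later analyses [8, 9] use continuity on a set containing $S_{L^\perp}$. For the semilinear model problem, [6] verifies the assumption when $L=\{0\}$. For other $L$, [6, Theorem 4.1] shows that a selection of global maxima is continuous at each $v$ where the peak is unique. Li and Zhou point out that branches of peaks might turn or bifurcate. To gain room, Zhou's min-orthogonal method [13] replaces peaks by arbitrary critical points of the restricted functional.

There is one well-known situation with $L\neq\{0\}$ in which the assumption holds. If the quadratic part of $J$ is indefinite and $L$ is its nonpositive spectral subspace, then the maximum on $[L,v]$ is unique and continuous in $v$. This is the generalized Nehari manifold of Pankov [11] and Szulkin-Weth [12]. Algorithms on it were analyzed by Grumiau-Troestler [4] and recently by Chen-Liu-Xie-Yi [1], whose experiments also enlarge $L$ by computed solutions. These works give sufficient conditions. We know of no earlier determination of the spaces $L$ for which the assumption holds.

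Our model problem is
$$(1.1)\qquad -\Delta u+V(x)u=f(x,u)\quad\text{in }\Omega,$$
where $\Omega\subset\mathbb R^N$ is a bounded domain and $V\in L^\infty(\Omega)$. We consider two cases:

(D) the zero Dirichlet condition, with $N\ge2$ and $H=H^1_0(\Omega)$;

(N) the zero Neumann condition, with $N\ge3$, $\Omega$ Lipschitz and $H=H^1(\Omega)$.

With $F(x,s)=\int_0^sf(x,\tau)\,d\tau$, the energy is
$$J(u)=\tfrac12Q(u,u)-\int_\Omega F(x,u),\qquad Q(u,v)=\int_\Omega(\nabla u\cdot\nabla v+Vuv).$$
We assume that $f$ and $f_s=\partial f/\partial s$ are continuous on $\bar\Omega\times\mathbb R$. We also assume that for some $c,C>0$ and some $q>2$ with $(N-2)q<2N$,

(f1) $f(x,0)=f_s(x,0)=0$ and $|f_s(x,s)|\le C(1+|s|^{q-2})$;

(f2) $f_s(x,s)-f(x,s)/s$ is positive for $s\ne0$, and is at least $c|s|^{q-2}$ for $|s|\ge1$.

Condition (f2) is a quantitative strengthening of (h5') in [6]. Every positive combination of subcritical superlinear powers is allowed, and $f$ need not be odd.

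There are three results.

(1) Under these hypotheses, a finite-dimensional $L$ admits a continuous peak selection exactly when $Q\le0$ on $L$. A continuous selection that stays a positive distance from $L$, even one of min-orthogonal type, exists exactly when $L$ is a maximal subspace with $Q\le 0$ (Theorem 3.1). This is a converse to the Szulkin-Weth construction. Every nontrivial solution $w$ has $Q(w,w)>0$, so the global continuity assumption fails for every base space that contains one.

(2) If $Q$ is coercive and $L\ne\{0\}$, every peak selection with values outside $L$ has uniform distance at least $\rho>0$ from every continuous map. The number $\rho$ does not depend on $L$ (Theorem 3.2).

(3) Continuity cannot simply be deleted from the convergence theorems. Take the cubic Lane-Emden equation, the test problem of [6], on any bounded domain in dimension two or three, and let $L$ be spanned by a ground state. If the inner search ascends and the step bound is small enough, then from an open set of initial directions the Armijo iteration converges to a non-solution (Theorem 4.1).

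The idea behind (1) and (2) is that a sharply concentrated direction $v$ acts on $J|_L$ only by adding a linear function, and that every linear function arises in this way. A continuous selection would therefore give a continuous approximate right inverse of $\nabla(J|_L)$. This is impossible if $Q$ is positive somewhere on $L$. For (3) we construct a cusp of the peak mapping which the gradient crosses transversally. The iterates then follow one branch to its fold and cannot leave it without raising the energy.

Section 2 constructs the concentrated directions, and Section 3 proves the selection theorems. Section 4 deals with the algorithm. Section 5 computes $\rho$ for the Lane-Emden equation and shows that the restriction $N\ge3$ in (N) is needed.

## 2 Peaks in Concentrated Directions

In Sections 2 and 3 we assume (D) or (N), together with (f1) and (f2), and $L\subset H$ is finite-dimensional. Any inner product equivalent to the usual one may be used on $H$. We suppress $x$ in $f$ and $F$.

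**DEFINITION 2.1.** *A* peak *on $[L,v]$ is a local maximum point of $J$ on $[L,v]$. A* peak selection *assigns a peak $p(v)$ on $[L,v]$ to each $v\in S_{L^\perp}$. An* orthogonal selection *assigns a point $p(v)\in[L,v]$ with $\nabla J(p(v))\perp L\oplus\mathbb Rv$. A selection is* separated *if $\inf_v d(p(v),L)>0$.*

A peak outside $L$ satisfies the orthogonality condition, and $J''\le0$ on $L\oplus\mathbb Rv$ at such a peak.

By (f1) and (f2), $J$ is $C^2$, and $f(s)/s$ is positive and strictly increasing in $|s|$ on each half line. Hence $f_s>0$ and $0<2F(s)<sf(s)$ for $s\ne0$, and
$$(2.1)\qquad c|s|^{q-2}\le f(s)/s\le f_s(s)\le C|s|^{q-2}\qquad(|s|\ge1).$$

For the rest of this section let $m=\dim L\ge1$. Let $\Lambda=(e_1,\dots,e_m):\Omega\to\mathbb R^m$ be an orthonormal basis of $L$, and use it to identify $L$ with $\mathbb R^m$. Write $\Pi$ for the orthogonal projection onto $L$, and put
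$$j=J|_L,\qquad G(u)=\Pi\nabla J(u)=Q(u,\Lambda)-\int f(u)\Lambda,\qquad L_R=\{y\in L:\|y\|\le R\}.$$
Then $G=\nabla j$ on $L$. Both $G(u)$ and $J'(u)u$ are additive over functions with disjoint supports. By (2.1),
$$(2.2)\qquad\langle\nabla j(\xi),\xi\rangle\le C-c\|\xi\|^q,\qquad\|\nabla j(\xi)\|\le C(1+\|\xi\|^{q-1}).$$

The first lemma locates all peaks outside $L$ in a concentrated direction.

**LEMMA 2.1.** *Let $z_n\in H\setminus\{0\}$ satisfy*
$$J'(z_n)z_n=0,\qquad|\{z_n\ne0\}|\to0,\qquad\int|z_n|^{q-2}|\Lambda|^2\to0,\qquad\sup_n\|G(z_n)\|<\infty.$$
*Let $u_n=t_nz_n+\xi_n$, with $t_n>0$ and $\xi_n\in L$, be critical points of $J$ on $L+\mathbb Rz_n$. Assume either that they are all local maximum points on these spaces, or that $\inf_nd(u_n,L)>0$. Then $\{\xi_n\}$ is bounded and*
$$(t_n-1)z_n\to0,\qquad\nabla j(\xi_n)+G(z_n)\to0,\qquad J''(u_n)|_{L\times L}-j''(\xi_n)\to0.$$

Proof. Drop the index $n$, and put $A=\{z\ne0\}$ and $Z=\|z\|$. Since $|A|\to0$, the Hölder and Sobolev inequalities give $\|z\|_2+\|z\|_q=o(Z)$. Hence $Q(z,z)\asymp Z^2$. The identity $Q(z,z)=\int f(z)z$ gives $Z^2\le C\|z\|_q^q=o(Z^q)$. So $Z\to\infty$, and then $\|z\|_q^q\asymp Z^2$ by (2.1). Hölder's inequality now yields
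$$(2.3)\qquad|Q(z,\Lambda)|+\int\big(|z||\Lambda|+|z||\Lambda|^{q-1}+|z|^{q-1}|\Lambda|\big)=o(Z),\qquad\int_A(|\Lambda|^2+|\Lambda|^q)=o(1).$$
Here we used $\nabla z=0$ a.e. outside $A$, and $\int|z|^{q-1}|\Lambda|\le(\int|z|^q)^{1/2}(\int|z|^{q-2}|\Lambda|^2)^{1/2}$.

The equation $J'(u)\xi=0$ reads $\int f(u)\xi=tQ(z,\xi)+Q(\xi,\xi)$. The integral over $\Omega\setminus A$ is at least $c\|\xi\|^q-C$. On $A$ we have $f(tz+\xi)\xi\ge f(tz)\xi$, since $f$ is increasing. So (2.3) gives
$$(2.4)\qquad\|\xi\|^{q-1}\le C+o(Z)(t+t^{q-1}).$$

Next put $\phi(t)=t^{-1}\int f(tz)z$, so that $J'(tz)z=t(\phi(1)-\phi(t))$. By (f2), $\phi$ is increasing, and for $t\ge\frac12$,
$$\phi'(t)=\frac1t\int_A\Big(f_s(tz)-\frac{f(tz)}{tz}\Big)z^2\ge ct^{q-3}\int_{\{|z|\ge2\}}|z|^q\ge c't^{q-3}Z^2.$$
Thus $|J'(tz)z|\ge cZ^2t|t^{q-2}-1|$ for all $t>0$. On the other hand, $J'(u)z=0$ means
$$J'(tz)z=\int\big(f(tz+\xi)-f(tz)\big)z-Q(\xi,z).$$
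Estimating the right side by (f1) and (2.3), we get
$$(2.5)\qquad Zt\,|t^{q-2}-1|\le o(1)\big((1+t^{q-2})\|\xi\|+\|\xi\|^{q-1}\big).$$
Young's inequality and (2.4) turn this into
$$Zt\,\big(|t^{q-2}-1|-o(1)(1+t^{q-2})\big)\le o(1).$$

If $t\not\to1$, then $Zt\to0$ along a subsequence. Along it $d(u,L)\to0$. Moreover $u$ is bounded by (2.4), so
$$J''(u)[z,z]\ge cZ^2-C(\|z\|_2^2+\|z\|_q^2)>0.$$
This contradicts each of the two alternative assumptions. Hence $t\to1$, and (2.5) becomes
$$(2.6)\qquad Z|t-1|\le o(1)(\|\xi\|+\|\xi\|^{q-1}).$$

Since $G(u)=0$,
$$\nabla j(\xi)+G(z)=(1-t)Q(z,\Lambda)+\int_A\big(f(tz+\xi)-f(z)-f(\xi)\big)\Lambda.$$
The bracket in the integral is bounded pointwise by
$$C(1+|z|^{q-2}+|\xi|^{q-2})|\xi|+C|t-1|(|z|+|z|^{q-1}).$$
By the hypotheses, (2.3) and (2.6), it follows that $\|\nabla j(\xi)+G(z)\|\le o(1)(\|\xi\|+\|\xi\|^{q-1})$. By (2.2), $\xi$ is bounded, and the first two limits follow. Finally, the difference of the Hessians has norm at most
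$$C\int_A(1+|z|^{q-2}+|\Lambda|^{q-2})|\Lambda|^2=o(1).\qquad∎$$

The next lemma shows that $G(z)$ can be prescribed. The restrictions on the dimension and the boundary condition enter here.

**LEMMA 2.2.** *For all $R,\varepsilon>0$ there is a continuous map $z:L_R\to H\setminus\{0\}$ such that, for every $y\in L_R$, the function $z=z(y)$ satisfies*
$$J'(z)z=0,\qquad|\{z\ne0\}|<\varepsilon,\qquad\int|z|^{q-2}|\Lambda|^2<\varepsilon,\qquad\|G(z)+y\|<\varepsilon.$$

Proof. We use pairs of opposite bumps at distinct points $x_0,\dots,x_m\in\Omega$, all of which are $L^2$-Lebesgue points of $\Lambda$ and $\nabla\Lambda$. Since the $e_i$ are linearly independent, we can choose $x_1,\dots,x_m$ so that the matrix $\mathsf A=(\Lambda(x_1),\dots,\Lambda(x_m))$ is invertible. The point $x_0$ and two numbers $a>0$, $\theta\in(0,1)$ are fixed below. After that we let $r\to0$, with $T\to\infty$ defined by
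$$T^{q-2}r^N=a.$$

Fix a smooth function $0\le\psi\le1$ that has compact support in an open half of the unit ball and equals 1 on some ball. Put $\psi_i^\pm(x)=\psi(\pm(x-x_i)/r)$. For small $r$ these functions have disjoint supports in $\Omega$. The functions
$$\Phi_i^\pm(s)=\int|f(\pm s\psi_i^\pm)|\qquad(s\ge0)$$
are strictly increasing. For $s\ge1$, (2.1) gives
$$(2.7)\qquad\Phi_i^\pm(s)\asymp s^{q-1}r^N,\qquad(\Phi_i^\pm)'(s)\asymp s^{q-2}r^N,$$
with constants depending only on $f$ and $\psi$. Let $b_i^\pm(\varphi)=\pm s\psi_i^\pm$, where $s$ solves $\Phi_i^\pm(s)=\varphi$.

If $\varphi/T$ stays in a compact subset of $(0,\infty)$, then $s\asymp T$ and $(\Phi_i^\pm)'(s)\asymp1$. Also
$$Q(\psi_i^\pm,\Lambda)=O(r^{N-1})=o(1),\qquad\int_{B_r(x_i)}|\Lambda-\Lambda(x_i)|=o(r^N).$$
Consequently, uniformly for such $\varphi$,
$$(2.8)\qquad G(b_i^\pm(\varphi))=\mp\varphi\Lambda(x_i)+o(T),\qquad\frac d{d\varphi}G(b_i^+(\varphi))=-\Lambda(x_i)+o(1).$$

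For $\eta\in\mathbb R^m$ with $|\eta|\le\theta aT/2$, define
$$\zeta(\eta)=b_0^+(aT)+b_0^-(aT)+\sum_{i=1}^m\big(b_i^+(\theta aT+\eta_i)+b_i^-(\theta aT)\big).$$
Put $\tau=\theta^{1/(q-1)}$. By (2.7), the bumps at $x_0$ have height comparable to $T$, and the others have height comparable to $\tau T$. So there are $c_1,C_1>0$, independent of $a,\theta,x_0$, such that for small $r$
$$J'(\zeta)\zeta\le T^2\big(C_1(1+m\tau^2)r^{N-2}-c_1a\big),$$
$$\int|\zeta|^{q-2}|\Lambda|^2\le C_1a\Big(|\Lambda(x_0)|^2+\tau^{q-2}\sum_{i\ge1}|\Lambda(x_i)|^2\Big)+o(1).$$

We arrange that $C_1a|\Lambda(x_0)|^2<\varepsilon/8$. If $N\ge3$, fix $x_0$ and take $a$ small. If $N=2$, take $a=3C_1/c_1$ and choose $x_0$ with $|\Lambda(x_0)|$ small. This is possible in case (D). Indeed, if $|\Lambda|\ge\delta>0$ a.e., then the nonzero constant $\min(|\Lambda|,\delta)$ would belong to $H_0^1(\Omega)$.

Next take $\theta$ so small that $m\tau^2\le1$ and the sum above contributes less than $\varepsilon/8$. For small $r$ and all admissible $\eta$ we then have
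$$J'(\zeta)\zeta<0,\qquad|\{\zeta\neq0\}|<\varepsilon/2,\qquad\int|\zeta|^{q-2}|\Lambda|^2<\varepsilon/2.$$

By (2.8), $G(\zeta(\eta))=-\mathsf A\eta+E(\eta)$, where $E=o(T)$ and $DE=o(1)$ uniformly. For small $r$ and every $y\in L_R$, the map $\eta\mapsto\mathsf A^{-1}(y+E(\eta))$ is therefore a contraction of the ball $|\eta|\le\theta aT/2$ into itself. Its fixed point gives a continuous family $\zeta_y$ with $G(\zeta_y)=-y$. Fix such an $r$, and put $\lambda_0(y)=(-J'(\zeta_y)\zeta_y)^{1/2}>0$.

It remains to restore the identity $J'(z)z=0$. Take a ball in $\Omega$ of measure less than $\varepsilon/2$, disjoint from the bumps. Choose smooth oscillating functions $\chi_n$ supported in it, with $\int|\nabla\chi_n|^2=1$ and $\|\chi_n\|_\infty\to0$. Then $\chi_n\rightharpoonup0$. On the interval $[\frac12\min\lambda_0,\,2\max\lambda_0]$,
$$J'(\lambda\chi_n)(\lambda\chi_n)\to\lambda^2\ \text{ in }C^1,\qquad G(\lambda\chi_n)\to0\ \text{ uniformly}.$$
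For large $n$, this interval contains a unique $\lambda(y)$ with $J'(\lambda\chi_n)(\lambda\chi_n)=\lambda_0(y)^2$, and $\lambda(y)$ is continuous. For $n$ large enough, $z(y)=\zeta_y+\lambda(y)\chi_n$ has all the required properties. ∎

A peak may lie in $L$. A continuous selection cannot use such peaks in concentrated directions.

**LEMMA 2.3.** *There is $\delta>0$ such that every continuous peak selection satisfies $p(v)\notin L$ whenever $\|v\|_q<\delta$.*

Proof. By (2.2), the critical points of $j$ lie in some $L_{R_0}$. Choose $\delta$ so that $J''(u)[v,v]>0$ whenever $\|u\|\le R_0+1$, $\|v\|=1$ and $\|v\|_q<2\delta$. For such $v\in S_{L^\perp}$, either $p(v)\in L_{R_0}$, or $p(v)\notin L$ and $\|p(v)\|>R_0+1$. By continuity, the same alternative holds along any path of such directions.

Since $H$ embeds compactly in $L^q$, some subspace $Y\subset L^\perp$ of finite codimension has $\|v\|_q<\delta$ on its unit sphere $S_Y$. Suppose $\|v_1\|_q<\delta$ and $p(v_1)\in L$. A quarter circle joins $v_1$ to a point of $S_Y$ orthogonal to it, and $\|v\|_q<2\delta$ on this arc. Hence $p(S_Y)\subset L$.

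By the Borsuk-Ulam theorem, $p(v)=p(-v)=\xi$ for some $v\in S_Y$. Then $\xi$ is a local maximum point on the whole space $L\oplus\mathbb Rv$, although $J''(\xi)[v,v]>0$. This is a contradiction. ∎

Together these lemmas turn a selection into an approximate right inverse of $\nabla j$.

**LEMMA 2.4.** *Let $p$ be a continuous peak selection, or a peak selection with values outside $L$, or a separated orthogonal selection. For all $R,\varepsilon>0$ there are continuous maps $z:L_R\to H$ and $v:L_R\to S_{L^\perp}$ such that $\xi(y)=\Pi\big(p(v(y))-z(y)\big)$ satisfies*
$$(2.9)\qquad\|\nabla j(\xi(y))-y\|\le\varepsilon\qquad\forall y\in L_R.$$
*In the first two cases, also $j''(\xi(y))\le\varepsilon I$.*

Proof. Let $z_n(\cdot)$ be given by Lemma 2.2 with tolerance $1/n$. Uniformly in $y$ we have $\|z_n\|_q=o(\|z_n\|)$. So $z_n/\|z_n\|$ tends weakly to zero along any sequence $y_n$, and $\|\Pi z_n\|=o(\|z_n\|)$. For large $n$ we can thus normalize $z_n(y)-\Pi z_n(y)$ to obtain $v_n(y)\in S_{L^\perp}$, and $\|v_n(y)\|_q\to0$ uniformly.

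Using Lemma 2.3 in the first case, we find that $p(v_n(y))\notin L$ for large $n$. It therefore has the form $tz_n(y)+\xi$ with $t>0$. Lemma 2.1 applies along every sequence $y_n\in L_R$, and $G(z_n(y_n))+y_n\to0$. So the assertions hold with $z=z_n$ and $v=v_n$ for large $n$. ∎

**LEMMA 2.5.** *For each $K\ge0$ there is $R>0$ with the following property. If a map $\xi:L_R\to L$ satisfies (2.9) with $\varepsilon\le1$, then every continuous $\tilde\xi:L_R\to L$ with $\sup\|\tilde\xi-\xi\|\le K$ has a zero.*

Proof. If $\|y\|=R$ is large, then $\|\xi(y)\|$ is large by (2.2) and (2.9). By (2.2) again,
$$\langle\tilde\xi(y),y\rangle\le\langle\xi,\nabla j(\xi)\rangle+\|\xi\|+K(\|\nabla j(\xi)\|+1)<0.$$
So $\tilde\xi$ points inward on the boundary of $L_R$, and Brouwer's theorem applies. ∎

## 3 Continuous Selection Theorems

Call $L$ *nonpositive* if $Q(\xi,\xi)\le0$ for all $\xi\in L$. The new content of the next theorem is the necessity of (c) and (c'). Their sufficiency is the argument of Szulkin-Weth [12], which we include because $L$ need not be a spectral subspace.

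**THEOREM 3.1.** *Assume (D) or (N), (f1) and (f2), and let $L\subset H$ be finite-dimensional. The following are equivalent:*

*(a) there is a continuous peak selection;*

*(b) $J$ has exactly one global maximum point on every $[L,v]$;*

*(c) $L$ is nonpositive.*

*The following are also equivalent:*

*(a') there is a continuous separated peak selection;*

*(b') there is a continuous separated orthogonal selection;*

*(c') $L$ is maximal among nonpositive subspaces.*

Proof. *Each of (a) and (b') implies (c).* Suppose that $Q|_L$ has a positive eigenvalue. By Fubini's theorem, almost every $\xi_0\in L$ satisfies $\xi_0(x)\ne0$ a.e. on $\{\Lambda\ne0\}$. For such $\xi_0$,
$$j''(\xi_0)=Q|_L-\int f_s(\xi_0)\,\Lambda\otimes\Lambda,$$
and the subtracted matrix is positive definite. It is small when $\xi_0$ is small. In that case the positive eigenvalues of $Q|_L$ remain positive and all the others become negative. We can therefore fix $\xi_0$ such that $j''(\xi_0)$ is invertible and has a positive eigenvalue.

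Put $\bar y=\nabla j(\xi_0)$, and let $\xi_1$ be a global maximum point of $j(\xi)-\langle\bar y,\xi\rangle$. Then $\nabla j(\xi_1)=\bar y$ and $\xi_1\ne\xi_0$. As $\xi_0$ is an isolated solution of $\nabla j=\bar y$, there are $0<r<\|\xi_1-\xi_0\|$ and $0<\varepsilon\le1$ such that
$$(3.1)\qquad\|\nabla j(\xi)-\bar y\|>2\varepsilon\quad\text{when }\|\xi-\xi_0\|=r.$$

Take $R$ from Lemma 2.5 with $K=\max(\|\xi_0\|,\|\xi_1\|)$, and take $\xi(\cdot)$ from Lemma 2.4. This map is continuous because $p$ is. Applying Lemma 2.5 to $\xi(\cdot)-\xi_i$ gives $y_i\in L_R$ with $\xi(y_i)=\xi_i$, for $i=0,1$. By (2.9), $\|y_i-\bar y\|\le\varepsilon$. Hence $\|\nabla j(\xi(y))-\bar y\|\le2\varepsilon$ on the segment from $y_0$ to $y_1$. The image of this segment joins $\xi_0$ to $\xi_1$, which contradicts (3.1).

*(c) implies (b).* The functional tends to $-\infty$ on each finite-dimensional subspace, so its maximum on $[L,v]$ is attained. If $L\oplus\mathbb Rv$ is nonpositive, then $0$ is the only maximum point. Otherwise the maximum is positive, and a maximum point $u$ lies outside $L$, because $J\le0$ on $L$. Every point of $[L,v]$ is then $\gamma=tu+\xi$ with $t\geq0$ and $\xi\in L$. Since $J'(u)$ vanishes on $L\oplus\mathbb Ru$,
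$$J(\gamma)-J(u)=\tfrac12Q(\xi,\xi)+\int\Big[f(u)\Big(t\gamma-\frac{t^2+1}2u\Big)+F(u)-F(\gamma)\Big].$$
The integrand is nonpositive, and it is negative where $\gamma\ne u$. Where $u\gamma\le0$, this follows from $0<2F(s)<sf(s)$ for $s\neq0$. Where $u\gamma>0$, maximizing over $t$ with $\gamma$ fixed bounds the integrand by
$$\int_u^\gamma\Big(\frac{f(u)}u-\frac{f(s)}s\Big)s\,ds,$$
which is negative for $\gamma\ne u$. So $u$ is the only maximum point.

*(b) implies (a).* Let $v_n\to v$. The norms of $H$ and $L^q$ are uniformly equivalent on the spaces $L\oplus\mathbb Rv_n$, so the maximum points on $[L,v_n]$ are bounded. They form a relatively compact sequence, and each of its limit points maximizes $J$ on $[L,v]$. Uniqueness gives continuity.

*(a') implies (b')* by the remark after Definition 2.1.

*(b') implies (c').* We have shown that $L$ is nonpositive. If $L\oplus\mathbb Rv$ were nonpositive for some $v\in S_{L^\perp}$, then $J'(u)u<0$ for every nonzero $u$ in this space. That would force $p(v)=0$.

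*(c') implies (a').* Let $H=H^-\oplus H^0\oplus H^+$ be the spectral decomposition of $-\Delta+V$. By maximality, $H^0\subset L$. If $\dim L<\dim(H^-\oplus H^0)$, then some nonzero $\varphi\in H^-$ is $Q$-orthogonal to $L$, and $L\oplus\mathbb R\varphi$ is a larger nonpositive subspace. So $\dim L\ge\operatorname{codim}H^+$, and every $[L,v]$ contains a ray of $H^+$.

On a small sphere of $H^+$ we have $J\ge\beta>0$. Thus the continuous selection of global maxima satisfies $J(p(v))\ge\beta$. The set $\{u:J(u)\geq0,\ d(u,L)\le1\}$ is bounded, $J$ is Lipschitz on bounded sets, and $J\le0$ on $L$. Hence $p$ is separated. ∎

**COROLLARY 3.1.** *Under the hypotheses of Theorem 3.1, suppose that $L$ contains a nontrivial solution of (1.1), or that $Q$ is coercive and $L\ne\{0\}$. Then there is no continuous peak selection and no continuous separated orthogonal selection.*

Proof. A nontrivial solution $w$ satisfies $Q(w,w)=\int f(w)w>0$. So (c) fails in both cases. ∎

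In particular, for the Dirichlet model problem of [6] with $f$ satisfying (f1) and (f2), the only finite-dimensional base space to which [6, Theorem 2.2] applies is $L=\{0\}$. The next theorem shows that the jumps cannot be made small either.

**THEOREM 3.2.** *Assume (D) or (N), (f1) and (f2), and let $Q$ be coercive. Let $\rho>0$ be such that $J''(u)$ is positive definite whenever $\|u\|<\rho$. Then for every finite-dimensional $L\ne\{0\}$, every peak selection $p$ with values outside $L$, and every continuous map $g:S_{L^\perp}\to H$,*
$$\sup_{v\in S_{L^\perp}}\|p(v)-g(v)\|\ge\rho.$$

Proof. Such a $\rho$ exists because $J''(0)=Q$. Suppose that the supremum is $K<\rho$. Choose $0<\varepsilon\le1$ with $j''\ge2\varepsilon I$ on $L_K$. Take $R$ from Lemma 2.5, and $z,v,\xi$ from Lemma 2.4. The continuous map $\tilde\xi(y)=\Pi(g(v(y))-z(y))$ is within $K$ of $\xi(y)$, so it vanishes at some $y$. There $\xi(y)\in L_K$, which contradicts $j''(\xi(y))\le\varepsilon I$. ∎

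## 4 A Trap for the Minimax Algorithm

In this section $\Omega$ is any bounded domain in $\mathbb R^2$ or $\mathbb R^3$, $H=H_0^1(\Omega)$, and
$$\|u\|^2=\int|\nabla u|^2,\qquad J(u)=\tfrac12\|u\|^2-\tfrac14\int u^4.$$
Let $w>0$ be a ground state, $L=\mathbb Rw$ and $e=w/\|w\|$. We use the standard facts that $e$ maximizes $\int u^4$ on the unit sphere and that all maximizers have one sign. With $K=(-\Delta)^{-1}$ we have $\nabla J(u)=u-K(u^3)$.

**The Iteration**

Start from $v_0\in S_{L^\perp}$ and a peak $u_0$ on $[L,v_0]$. Given a peak $u_k=t_kv_k+\ell_k$ with $\ell_k\in L$, proceed as follows.

**Step 1:** Put $d_k=\nabla J(u_k)$. For $0<\alpha_k\le\bar\alpha$, set $v_{k+1}=(v_k-\alpha_kd_k)/\|v_k-\alpha_kd_k\|$.

**Step 2:** From the guess $\tilde u_k=t_kv_{k+1}+\ell_k$, ascend to a peak $u_{k+1}$ on $[L,v_{k+1}]$. Precisely, some path in $[L,v_{k+1}]$ on which $J\ge J(\tilde u_k)$ joins $\tilde u_k$ to $u_{k+1}$.

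**Step 3:** Accept $\alpha_k$ only if $J(u_{k+1})\le J(u_k)$.

Any sequence obtained in this way is called a *run*. The guess $\tilde u_k$ and the bound $\bar\alpha$ are the two stabilizing devices of [6, Section 3]. The *Armijo rule* reduces a trial step by a fixed factor until
$$(4.1)\qquad J(u_{k+1})\le J(u_k)-\vartheta\alpha_kt_k\|d_k\|^2,$$
where $\vartheta\in(0,1)$ is fixed.

We first describe the peaks. Each $v\in S_{L^\perp}$ satisfies $\int ve^3=0$, because $w$ is a solution. Put
$$a(v)=\int v^3e,\qquad b(v)=\int v^4-3\int v^2e^2,\qquad\kappa(v)=\int e^4-3\int v^2e^2.$$
For $\xi\in\mathbb R$ let $P_v(\xi)=\int(v+\xi e)^4$. Then
$$E_v(\xi):=\max_{t\geq0}J(t(v+\xi e))=\frac{(1+\xi^2)^2}{4P_v(\xi)},$$
and the maximum is attained at $t^2=(1+\xi^2)/P_v(\xi)$. Differentiation gives
$$(4.2)\qquad E_v'(\xi)=\frac{1+\xi^2}{P_v(\xi)^2}\,g_v(\xi),\qquad g_v(\xi)=-a+b\xi+3a\xi^2-\kappa\xi^3.$$
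The peaks outside $L$ correspond to the local maximum points of $E_v$. The only candidates in $L$ are $\pm w$, and $J''(\pm w)[v,v]=\kappa/\int e^4$. So when $\kappa>0$, no peak lies in $L$, and $v$ is an ascent direction at $w$.

The cubic $g_v$ has a triple root when $a=b=0$. This is the classical cusp. We need one at which the gradient changes $a$, and this change is measured by
$$I(v)=\int v^2e\,K(v^3).$$

**LEMMA 4.1.** *There is $v_*\in S_{L^\perp}$ with $a(v_*)=b(v_*)=0$, $\kappa(v_*)>0$ and $I(v_*)>0$. It is a limit of points of $S_{L^\perp}$ at which $a=0$ and $b>0$.*

Proof. Let
$$\mathcal Z=\Big\{z\in C_c^\infty(\Omega):\int ze^3=\int z^3e=0\Big\}\subset L^\perp,\qquad D(z)=\int z^4-3\|z\|^2\int z^2e^2.$$
Note that $b(z/\|z\|)=D(z)/\|z\|^4$. The set $\mathcal Z$ is closed under scalar multiples and under sums with disjoint supports. By the Borsuk-Ulam theorem, every three-dimensional subspace of $C_c^\infty(\Omega)$ contains a nonzero element of $\mathcal Z$.

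First we obtain $D>0$. Fix a three-dimensional subspace of $C_c^\infty(B_1)$. Since $\inf e=0$, for each $\delta>0$ there is a ball $B_r(x_0)\Subset\Omega$, with $r\le1$, on which $e\le\delta$. For some unit vector $\psi$ of the fixed subspace, $z=\psi((\cdot-x_0)/r)$ belongs to $\mathcal Z$. If $\delta$ is small, then
$$D(z)\ge cr^N-C\delta^2r^{2N-2}>0.$$

Next we obtain $I>0$. The function $k=K(z^2e)$ is positive, and it is harmonic in a ball $B'\Subset\Omega$ disjoint from $B_r(x_0)$. Since $\Delta e<0$, the quotient $k/e$ takes different values at two points $x_1,x_2\in B'$. Fix $\omega\in C_c^\infty(B_1)$ with $\int\omega=0$ and $\int\omega^3=1$. For small $r'$ put
$$\varphi_i(x)=c_i\,e(x)^{-3}\omega((x-x_i)/r'),$$
with $c_i$ chosen so that $\int\varphi_i^3e=1$. Then $\varphi=\varphi_1-\varphi_2\in\mathcal Z$, and
$$\int\varphi^3k\to(k/e)(x_1)-(k/e)(x_2)\ne0\qquad(r'\to0).$$
Fix $r'$ with $\int\varphi^3k\ne0$. This number is the coefficient of $\varepsilon^3$ in the polynomial $I(z+\varepsilon\varphi)$. Since $I$ is odd and $D$ is even, a suitable small $\varepsilon$ and a choice of sign give $z_1=\pm(z+\varepsilon\varphi)\in\mathcal Z$ with $D(z_1)>0$ and $I(z_1)>0$.

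Finally we bring $D$ down to zero. Take $\chi_n\in\mathcal Z$ with $\|\chi_n\|=1$, supported in shrinking balls away from $\operatorname{supp}z_1$. Then $\|\chi_n\|_4\to0$, since $N\le3$. Uniformly for bounded $\lambda$,
$$D(z_1+\lambda\chi_n)\to D(z_1)-3\lambda^2\int z_1^2e^2,\qquad I(z_1+\lambda\chi_n)\to I(z_1).$$
For large $n$, the function $D(z_1+\lambda\chi_n)$ thus has a first positive zero $\lambda_*$, at which $I>0$. Let $v_*$ be the normalization of $z_1+\lambda_*\chi_n$. The values $\lambda\uparrow\lambda_*$ give the approximating points. As $\int v_*e^3=0$, the function $v_*$ changes sign. Together with $b(v_*)=0$ this gives
$$\kappa(v_*)=\int e^4-\int v_*^4>0.\qquad∎$$

**THEOREM 4.1.** *In the setting of this section, there are a nonempty open set $\mathcal O\subset S_{L^\perp}$ and numbers $\bar\alpha,\delta>0$ with the following properties.*

*(i) Each $v_0\in\mathcal O$ is an ascent direction at $w$, and there is exactly one peak on $[L,v_0]$.*

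*(ii) Along every run starting in $\mathcal O$ with steps at most $\bar\alpha$, we have $\|\nabla J(u_k)\|\ge\delta$ and $d(u_k,L)\ge\delta$. If the run is infinite, then $u_k$ converges in $H$ to a function that is not a solution.*

*(iii) Starting in $\mathcal O$, the Armijo rule with trial steps at most $\bar\alpha$ succeeds at every iteration. It therefore generates such an infinite run.*

Proof. At $v_*$ we have $g_{v_*}(\xi)=-\kappa_*\xi^3$, where $\kappa_*=\kappa(v_*)$. So the only peak is $u_*=t_*v_*$, with $t_*=(\int v_*^4)^{-1/2}$. Its gradient $d_*=u_*-K(u_*^3)$ is orthogonal to $L$ and to $v_*$. The derivative of $a$ at $v_*$ in the direction $-d_*$ is
$$\gamma=-3\int v_*^2e\,d_*=3t_*^3I(v_*)>0.$$
In particular $d_*\ne0$.

*The peaks near the cusp.* By Lemma 4.1 there are $v^\beta\to v_*$ with $a(v^\beta)=0$ and $b(v^\beta)=\beta$, along a sequence $\beta\downarrow0$. Put
$$\sigma=(\beta/\kappa_*)^{1/2},\qquad s(v)=\frac{a(v)}{\beta\sigma},\qquad r_\beta=\frac{\beta\sigma\|d_*\|}\gamma,\qquad W=\{v\in S_{L^\perp}:\|v-v^\beta\|\le14r_\beta\}.$$
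All error terms below are uniform on $W$ as $\beta\to0$, and a small $\beta$ is fixed at the end.

On $W$ we have $b=\beta+O(\beta^{3/2})$, $\kappa=\kappa_*+o(1)$ and $s=O(1)$. So the cubic $y\mapsto g_v(\sigma y)/(\beta\sigma)$ has the coefficients of $-s+y-y^3$, up to $o(1)$. Its roots are therefore bounded. Hence all peaks over $W$ tend to $u_*$, and their gradients tend to $d_*$.

Label each peak by its coordinate $y=\xi/\sigma$. From $g_v=0$ and $g_v'\le0$ we get
$$(4.3)\qquad s=y-y^3+o(1),\qquad y^2\ge\tfrac13-o(1).$$
Since $\max_{y>0}(y-y^3)=2/(3\sqrt3)<\frac12$, every peak satisfies
$$(4.4)\qquad|y|>\tfrac12,\qquad y>0\Rightarrow s<\tfrac12,\qquad y<0\Rightarrow s>-\tfrac12.$$

The three complex roots of the scaled cubic have sum $o(1)$. So there is at most one root $y\ge\frac12$ at which its derivative is nonpositive. Indeed, two such roots would enclose all three roots, counted with multiplicity. A peak is a root of odd multiplicity, and the same observation excludes a triple root. Thus every peak over $W$ is a simple root.

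Integrating (4.2) and using (4.3), we find that a peak $u$ with coordinate $y$ satisfies
$$(4.5)\qquad J(u)-E_v(0)=c_*\beta^2\big(\tfrac34y^4-\tfrac12y^2+o(1)\big),\qquad c_*=t_*^4/\kappa_*.$$

*Proof of (i).* Define
$$\mathcal O=\{v\in S_{L^\perp}:\|v-v^\beta\|<2r_\beta,\ -2<s(v)<-\tfrac12\},\qquad\bar\alpha=\beta^3,\qquad\delta=\tfrac12\min(\|d_*\|,t_*).$$
The normalization of $v^\beta+\beta\sigma d_*/\gamma$ has $s=-1+o(1)$ and lies in $\mathcal O$. Over $\mathcal O$ every peak has $y>\frac12$ by (4.4), so there is exactly one. Also $\kappa>0$ there.

*Proof of (ii).* Whenever $v_k\in W$,
$$(4.6)\qquad\|v_{k+1}-v_k\|\le2\|d_*\|\alpha_k,\qquad a(v_{k+1})-a(v_k)\ge\tfrac12\gamma\alpha_k.$$
We show by induction that $v_k\in W$ and $y_k>0$. Suppose this holds up to index $k$. Then $s(v_k)-s(v_0)<\frac52$ by (4.4), so (4.6) gives
$$(4.7)\qquad\sum_{i\le k}\alpha_i\le\frac{5\beta\sigma}\gamma+\beta^3\le\frac{6\beta\sigma}\gamma.$$
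Therefore $\|v_{k+1}-v^\beta\|\le2r_\beta+12r_\beta$, that is, $v_{k+1}\in W$.

Suppose that $y_{k+1}<0$. The $e$-components of $\tilde u_k$ and $u_{k+1}$ have opposite signs. So the path in Step 2 meets the ray $\{tv_{k+1}:t\geq0\}$, and
$$J(\tilde u_k)\le E_{v_{k+1}}(0).$$
Both $J(u_k)-J(\tilde u_k)$ and $E_{v_{k+1}}(0)-E_{v_k}(0)$ are $O(\beta^3)$. With Step 3 we obtain
$$J(u_k)\le E_{v_k}(0)+O(\beta^3),\qquad J(u_{k+1})\le E_{v_{k+1}}(0)+O(\beta^3).$$
By (4.3) and (4.5), both $y_k^2$ and $y_{k+1}^2$ lie in $[\frac13-o(1),\frac23+o(1)]$. On $[\sqrt{1/3},\sqrt{2/3}]$ we have $y-y^3\ge\frac13\sqrt{2/3}>\frac14$. Hence $s(v_k)>\frac14$ and $s(v_{k+1})<-\frac14$. This contradicts (4.6), and the induction is complete.

The run stays over $W$, which gives the two lower bounds in (ii). If it is infinite, then $v_k$ converges to some $v_\infty\in W$ by (4.6) and (4.7). Each limit point of $y_k$ is a root $y\ge\frac12$ of the scaled cubic of $v_\infty$, with nonpositive derivative. There is only one such root. So $u_k$ converges, and its limit satisfies $\|\nabla J(u_\infty)\|\ge\delta$.

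*Proof of (iii).* Step 2 can always be carried out: maximize $J$ over the component containing $\tilde u_k$ of the compact semialgebraic set $\{J\ge J(\tilde u_k)\}\cap[L,v_{k+1}]$.

Since $y_k$ is a simple root, $u_k$ is a nondegenerate local maximum point on $[L,v_k]$. By the implicit function theorem it continues to a $C^1$ branch of peaks $u(\alpha)$ for small steps $\alpha$. For small $\alpha$, the component just described lies in a neighborhood of $u(\alpha)$ on which the restriction of $J$ is strictly concave. So Step 2 must return $u(\alpha)$. Since $d_k\perp L\oplus\mathbb Rv_k$,
$$\frac d{d\alpha}J(u(\alpha))\Big|_{\alpha=0}=-t_k\|d_k\|^2<0.$$
Thus (4.1) holds for all sufficiently small $\alpha>0$. ∎

**REMARK 4.1.** The Armijo runs above decrease $J$ strictly and stay away from $L$. The functional satisfies the Palais-Smale condition, and all peak values are positive. The step test of [7] also holds for small steps, because $\|v_{k+1}-v_k\|\le\alpha_k\|d_k\|$. So continuity of $p$ is the only hypothesis of the convergence theorem [5, Proposition 2.2] that is missing, and the conclusion fails. The exact line search of [6] over $(0,\bar\alpha]$, combined with Step 2, also produces a run as long as its minimum is attained. From $\mathcal O$ it therefore never meets a tolerance smaller than $\delta$.

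The same cusp shows that continuity at a point in [6, Theorem 4.1] cannot be improved to continuity near that point.

**COROLLARY 4.1.** *There is exactly one peak on $[L,v_*]$, but no local peak selection is continuous on a neighborhood of $v_*$.*

Proof. Uniqueness was shown above. Normalize $v^\beta+\tau\beta\sigma d_*/\gamma$ for $-1\le\tau\le1$. This gives a path in $W$, arbitrarily close to $v_*$, along which $s$ goes from $1+o(1)$ to $-1+o(1)$. By (4.4), the coordinate $y$ of a selected peak changes sign along the path while $|y|>\frac12$. ∎

## 5 Examples

**EXAMPLE 5.1.** Consider the Dirichlet problem for $\Delta u+|u|^{q-2}u=0$, with $N\ge2$, subcritical $q>2$ and $\|u\|^2=\int|\nabla u|^2$. Let $w$ be a ground state. The sharp Sobolev inequality is $\|u\|_q^q\le\|w\|^{2-q}\|u\|^q$. By Hölder's inequality,
$$J''(u)[h,h]\ge\Big(1-(q-1)\big(\|u\|/\|w\|\big)^{q-2}\Big)\|h\|^2.$$
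So Theorem 3.2 holds with
$$\rho=(q-1)^{-1/(q-2)}\|w\|.$$
For the cubic equation this is $\|w\|/\sqrt3$. The unavoidable jumps are thus at least of the order of the ground state itself.

**EXAMPLE 5.2.** Theorem 3.1 is false for the Neumann problem in the plane. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and consider $-\Delta u+\lambda u=u^3$ with $\lambda>0$. Let $L$ be the space of constants, which is spanned by the solution $\sqrt\lambda$. Then $L^\perp$ consists of the functions of mean zero.

For $v\in S_{L^\perp}$, let $m_i$ be the mean of $v^i$, let $D$ be the mean of $|\nabla v|^2$, and put $A=D+\lambda m_2$. The Poincaré and Ladyzhenskaya inequalities give a constant $C_\Omega$ with
$$m_2\le C_\Omega D,\qquad m_4\le C_\Omega Dm_2,\qquad\text{and hence}\quad m_3^2\le m_2m_4\le C_\Omega^2D^2m_2.$$
As in (4.2), the derivative of $\xi\mapsto\max_{t\geq0}J(t(v+\xi))$ has the sign of
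$$g(\xi)=-Am_3-(3Am_2-\lambda m_4)\xi+3\lambda m_3\xi^2-(A-3\lambda m_2)\xi^3.$$
If $\lambda\le1/(4C_\Omega)$, then
$$g'(\xi)\le-2Dm_2+6\lambda m_3\xi-\tfrac32D\xi^2<0,$$
because $36\lambda^2m_3^2<12D^2m_2$. So $g$ has one simple zero, which depends continuously on $v$. It defines a continuous peak selection, although $Q$ is positive on $L$.

These results leave the local theory intact. The characterization [6, Theorem 2.1] needs continuity at only one point, and a nondegenerate peak always has a smooth local continuation. The directions built in Section 2 have large energy, so a continuous selection may still exist on a low sublevel set. Likewise, Theorem 4.1 concerns a particular open set of initial directions and a small step bound, and it says nothing about large steps. What the results show is that, for the problems considered here, a convergence theory beyond the first solution cannot rest on a globally continuous selection. It must restrict the initial data or the step rule, or allow the iteration to leave a branch of peaks at a fold.
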